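# A Dimension Barrier for Whitened Max-Type Location Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The max-type test based on the high-dimensional Hettmansperger–Randles estimator looks for a large coordinate of the whitened location $\Omega^{1/2}\mu$. For sparse $\Omega$, it has been stated to detect a coordinate of order $\sqrt{\log p/n}$ even when $p$ grows faster than every power of $n$. We prove that no test has this property. For each $\delta>0$ and $p\ge n$, we construct Gaussian models in which a whitened coordinate of order $p^{1/4-\delta}/n$ is undetectable. Their condition number is close to one, and the number of nonzero entries per row of both $\Sigma$ and $\Omega$ is bounded independently of $n$ and $p$. The same holds for every noninteger power of $\Omega$, whereas integer powers retain the usual rate.

We also give a lower bound for growing sparsity and a bias-corrected test for elliptical data. Suppose that $p$ and the usual estimation error $\epsilon_n\to0$ of $\Omega$ are powers of $n$, and that the constants defining the sparse class are large enough. Then the usual rate is attainable, at the level of exponents, exactly when $p\le\max(n,\epsilon_n^{-4})$. Beyond this threshold we determine the minimax exponent up to an arbitrarily small loss, except when $n<p<n^2\epsilon_n^8$.

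## 1 Introduction

Testing whether a location vector vanishes is a basic problem of high-dimensional inference. Against sparse alternatives, it is common to transform an estimate of $\mu$ and take its largest coordinate. Hall and Jin (2010) showed that the precision matrix $\Omega=\Sigma^{-1}$ can strengthen sparse signals. Cai, Liu and Xia (2014) compared max-type tests aimed at $\mu$, $\Omega^{1/2}\mu$ and $\Omega\mu$. The square root is attractive because it makes the coordinates uncorrelated, and Chen et al. (2024) used it in their max-type test.

Yan, Feng and Zhang (2025), hereafter YFZ, carried this approach to elliptical distributions through a high-dimensional Hettmansperger–Randles estimator. They assume bounded eigenvalues, bounded matrix $\ell_1$ norms of $\Sigma$ and $\Omega$, and rows of $\Omega$ in an $\ell_q$ ball of size $s_0$. Their Theorems 1 and 2 state that the resulting test has the nominal size and is consistent whenever

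$$\|\Omega^{1/2}\mu\|_\infty\ge C\sqrt{\log p/n}. \tag{1}$$

The supporting lemmas require $\log p=o(n^{1/5})$ and $\epsilon_n\sqrt{\log p}\to0$, where $\epsilon_n=s_0(\sqrt{\log p/n}+p^{-1/2})^{1-q}$ bounds the error in estimating $\Omega$.

The available lower bounds suggest that (1) is the right condition. Cai, Liu and Xia (2014) proved the rate $\sqrt{\log p/n}$ optimal for sparse means. Kotekal and Gao (2021) and Chhor, Mukherjee and Sen (2022) obtained sharp detection rates for given covariance structures. Among later Hettmansperger–Randles procedures, Zhao, Feng and Wang (2026) remove sparsity for quadratic statistics when $p$ is proportional to $n$. To our knowledge, the cost of an unknown whitening matrix in (1) has not been determined.

We show that this cost can be a power of $p$. For $p\ge n$ and sufficiently large constants in the assumptions, every test fails at some alternative with

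$$\|\Omega^{1/2}\mu\|_\infty\gtrsim p^{-\delta}n^{-1/2}\min\Big\{s_0n^{-(1-q)/2}p^{1/4},\ p^{1/4},\ \sqrt{p/n}\Big\}.$$

In particular, the two theorems of YFZ cannot both hold as stated when $p=n^\kappa$ with $\kappa>2$. When $\kappa>4$, a whitened coordinate can tend to infinity and remain undetectable. Over the same class, $\|\mu\|_\infty$ and $\|\Omega\mu\|_\infty$ are detectable at the rate $\sqrt{\log p/n}$.

We then construct a test that recovers (1) when $\epsilon_np^{1/4}=O(1)$. Thus, for $p>n$, the factor $\sqrt{\log p}$ in the sparsity condition has to be replaced by essentially $p^{1/4}$. Beyond this threshold, the two bounds identify the further rates $\epsilon_np^{1/4}/\sqrt n$ and $\sqrt p/n$.

Several ideas come from earlier work. Tessera (2011) used trees to produce a sparse matrix whose inverse is bounded on $\ell_2$ but not on $\ell_1$. Here the inverse must also be bounded on $\ell_1$, so a different construction is needed. Random sparse perturbations of a matrix are used in the lower bounds of Cai and Zhou (2012). Dense loadings are known to obstruct inference in sparse regression (Cai and Guo, 2017; Xie and Huang, 2026); in our problem the square root creates such a loading. The test combines a statistic of the type of Chen and Qin (2010) with the sample-splitting Taylor correction of Koltchinskii and Li (2023).

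Section 2 defines the problem. Section 3 gives the lower bound, and Section 4 gives the test and the resulting rates. Section 5 concludes. The proofs are collected in the Appendix.

**Notations:** For vectors, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms. For matrices, $\|\cdot\|_{op}$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ and $\|\cdot\|_{L_1}$ are the operator norm, the Frobenius norm, the largest absolute entry and the largest absolute column sum. We write $1_H$ for the indicator vector of $H$, $e_j$ for a coordinate vector, $U(x)=x/\|x\|$ for the spatial sign, and TV for total variation distance. Positive constants $c,C$ may change between lines and never depend on $n$, $p$ or $s_0$.

## 2 The whitened location problem

Let $X_1,\dots,X_n$ be independent copies of $X=\mu+r\Sigma^{1/2}U$, where $U$ is uniform on the unit sphere of $\mathbb R^p$ and $r>0$ is independent of $U$. Fix $B\ge2$, $\eta\in(0,1)$, $T\ge1$ and $q\in[0,1)$. The sparsity $s_0\ge1$ may depend on $n$.

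**Assumption 1.** $\mathbb Er\le B\sqrt p$.

**Assumption 2.** $\Sigma$ belongs to the set $\mathcal S$ of symmetric matrices with trace $p$ and eigenvalues in $[\eta,\eta^{-1}]$ such that, for $\Omega=\Sigma^{-1}=(\omega_{ij})$,

$$\|\Sigma\|_{L_1}\le T,\qquad \|\Omega\|_{L_1}\le T,\qquad \max_i\sum_j|\omega_{ij}|^q\le s_0 .$$

For $q=0$ the last sum counts nonzero entries. Assumption 2 combines Assumptions 2 and 3 of YFZ, and Assumption 1 is weaker than their radial condition.

For real $\gamma$, consider

$$H_0:\mu=0\qquad\text{versus}\qquad H_1:\|\Omega^\gamma\mu\|_\infty\ge\rho .$$

Let $\rho^*_\gamma$ be the infimum of those $\rho$ for which some test has worst-case errors of the two kinds summing to at most $1/2$, under Assumptions 1 and 2. Put

$$\lambda=\sqrt{\log p/n},\qquad \epsilon_n=s_0(\lambda+p^{-1/2})^{1-q}.$$

Limits are taken as $n,p\to\infty$. The following elementary result is our benchmark.

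**Proposition 1.** *Suppose Assumptions 1 and 2 hold and $\lambda\to0$. Then $\rho_\gamma^*\ge\lambda/2$ for large $n$ and every $\gamma$. If $\gamma$ is an integer, then $\rho^*_\gamma\le C\lambda$. If $\Sigma$ is known, separation $C\lambda$ suffices for every $\gamma$.*

## 3 A lower bound for all tests

Fix a noninteger $\gamma$ and $\delta\in(0,1/4)$. Let $a=(1-\eta)/8$, and choose an integer $d$ with $d^\delta\ge5/a^2$.

Take the rooted tree with levels $0,\dots,2m-1$ in which every nonleaf has $d$ children. It has root $o$, $N=d^{2m-1}$ leaves and at most $2N$ vertices. Identify its vertices with some of the $p$ coordinates. Let $\mathcal V_0$ contain the even levels, $\mathcal V_1$ the odd levels, and $\mathcal V_2$ all coordinates outside the tree.

Let $M$ be the $\mathcal V_0\times\mathcal V_1$ matrix with entry $a/\sqrt d$ on each tree edge and zero elsewhere. For a $\mathcal V_2\times\mathcal V_1$ matrix $E$, define

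$$\Omega_E=\begin{pmatrix}I&-M&0\\-M^\top&I+M^\top M&-E^\top\\0&-E&I\end{pmatrix}. \tag{2}$$

The term $M^\top M$ keeps the inverse small in the $L_1$ norm. It has no such effect on fractional powers.

**Lemma 1.** *Let $m>|\gamma|$ and $H\subset\mathcal V_2$. Suppose $E$ has nonnegative entries and vanishes outside the rows in $H$ and the columns of leaves. Suppose each row in $H$ sums to $\tau\le a$ and each column sums to at most $a$. Then*

*(i) $\|\Omega_E-I\|_{op}\le4a$, and $\|\Omega_E\|_{L_1}$ and $\|\Omega_E^{-1}\|_{L_1}$ are bounded by a constant depending only on $d$;*

*(ii) $|e_o^\top\Omega_E^\gamma1_H|\ge c_\gamma\,\tau|H|N^{-1/2-\delta}$, where $c_\gamma>0$ depends only on $\gamma$.*

Taking $E$ to be $a$ times a matching of the leaves with $H$ gives $\|\Omega_E^{\pm1/2}\|_{L_1}\gtrsim N^{1/2-\delta}$. Hence the bound $\|\Omega^{-1/2}\|_{L_1}\le\{\lambda_{\max}(\Sigma)\|\Sigma\|_{L_1}\}^{1/2}$, used in the appendix of YFZ, is false in general. This alone would not rule out another proof or another test. For that, we hide $H$ and $E$.

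Put $K=\lfloor N^{1-\delta}\rfloor$ and $\ell=\lceil2/\delta\rceil$, and let $k$ be a positive integer. Draw distinct $v_1,\dots,v_K$ uniformly from $\mathcal V_2$. Independently, draw independent uniform $k$-subsets $S_1,\dots,S_K$ of the leaves, and condition on no leaf lying in more than $\ell k$ of them. Set

$$H=\{v_1,\dots,v_K\},\qquad \mu=n^{-1/2}1_H,\qquad E=n^{-1/2}\sum_{i=1}^Ke_{v_i}1_{S_i}^\top . \tag{3}$$

**Lemma 2.** *Suppose $3N\le\sqrt p$ and $k\le\min(\sqrt N,a\sqrt n/\ell)$. With expectations taken over (3),*

$$\mathrm{TV}\Big\{\mathbb E\,N(\mu,\Omega_E^{-1})^{\otimes n},\ \mathbb E\,N(0,\Omega_E^{-1})^{\otimes n}\Big\}\le CK/\sqrt p .$$

Each hidden coordinate contributes roughly $k/(n\sqrt N)$ to the root coordinate of $\Omega_E^\gamma\mu$. These contributions have a common sign, and almost $\sqrt p$ of them can be hidden. This gives our main result.

**Theorem 1.** *Fix $\gamma\notin\mathbb Z$, $\delta\in(0,1/4)$ and $\eta\in(0,1)$. There are constants $c,C,T_*,s_*,n_*$, depending only on these three numbers, with the following property. If $T\ge T_*$, $s_0\ge s_*$ and $p\ge n\ge n_*$, there is a prior on Gaussian laws $N(\mu,\Xi)$ satisfying Assumptions 1 and 2, with $\Sigma=p\Xi/\operatorname{tr}\Xi$, such that always*

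$$\|\Omega^\gamma\mu\|_\infty\ge c\,p^{-\delta}n^{-1/2}\min\Big\{s_0n^{-(1-q)/2}p^{1/4},\ p^{1/4},\ \sqrt{p/n}\Big\}, \tag{4}$$

*and*

$$\mathrm{TV}\big\{\mathbb E\,N(\mu,\Xi)^{\otimes n},\ \mathbb E\,N(0,\Xi)^{\otimes n}\big\}\le Cp^{-\delta/2}.$$

*The vectors $\mu$ and $\Omega^\gamma\mu$ have at most $\sqrt p$ nonzero entries. If the right side of (4) is replaced by $c\,p^{1/4-\delta}/n$, every row of both $\Sigma$ and $\Omega$ can be required to have at most $s_*$ nonzero entries.*

The condition number can be as close to one as desired. Some restriction like $T\ge T_*$ is necessary. For example, if $\|\Omega-I\|_{L_1}\le1/2$, the binomial series bounds $\|\Omega^\gamma\|_{L_1}$, and the test of Proposition 1 applies.

**Corollary 1.** *Let $p=\lfloor n^\kappa\rfloor$ with $\kappa>2$, and let $0<\omega<\kappa/4-1/2$. For any tests $\phi_n$, there is a sequence of elliptical models satisfying Assumptions 1–4 of YFZ, with $q=0$ and bounded $s_0$, such that for large $n$*

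$$\|\Omega^{1/2}\mu\|_\infty\ge n^{-1/2+\omega}\qquad\text{and}\qquad \mathbb E_\mu\phi_n\le\mathbb E_0\phi_n+o(1).$$

*Here $\mathbb E_0$ refers to the same model with location zero. The constants in the assumptions do not depend on the tests.*

These models also satisfy $\log p=o(n^{1/5})$ and $\epsilon_n\sqrt{\log p}\to0$. Consequently, no change of estimator or calibration can give both the size and the power asserted by YFZ under these conditions.

## 4 A bias-corrected max-sum test

The error from estimating $\Omega^\gamma$ is proportional to $\|\mu\|$. A sum-type statistic detects $\|\mu\|\gtrsim\lambda p^{1/4}$, so the max-type statistic only has to handle smaller locations. For those, we reduce its bias by a Taylor correction of fixed order $J\ge0$.

Let $\Psi(x)=x(1+\|x\|^2/p)^{-1/2}$. For a block of observations split into disjoint pairs $(X,X')$, its *sign matrix* is the average of $p\,U(X-X')U(X-X')^\top$. Fix a circle $\mathcal C$ in the open right half-plane, centered on the real axis and enclosing $[\eta/2,2/\eta]$. Define

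$$\tau_J=\lambda\big\{(1+p\lambda^2)^{J/2}+\epsilon_n^{J+1}p^{1/4}\big\}.$$

**Algorithm 1.**

**Step 1.** Compute $W=\{n(n-1)\}^{-1}\sum_{i\ne j}\Psi(X_i)^\top\Psi(X_j)$.

**Step 2.** Let $\hat S_0$ be the sign matrix of the first half of the sample. Choose $\hat\Sigma$ in the compact set $\mathcal S$ to minimize $\|\hat\Sigma-\hat S_0\|_\infty$. Put $R_z=(zI-\hat\Sigma)^{-1}$.

**Step 3.** Split the second half into $L=2\lceil8\log p\rceil+1$ groups, each made of $J+1$ blocks of equal even size, as large as possible. In one group, let $\hat S_1,\dots,\hat S_J$ be the sign matrices of the first $J$ blocks, and let $\bar\Psi$ be the average of $\Psi(X_i)$ over the last. With $G_l=\hat S_l-\hat\Sigma$, compute the real vector

$$\tilde\nu=\frac1{2\pi i}\oint_{\mathcal C}z^{-\gamma}\sum_{j=0}^J(R_zG_1)\cdots(R_zG_j)R_z\bar\Psi\,dz .$$

**Step 4.** Let $\hat\nu$ be the coordinatewise median of these $L$ vectors. Reject $H_0$ if $W>\lambda^2\sqrt p$ or $\|\hat\nu\|_\infty>C_0\tau_J$.

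For $J=0$, Step 3 is simply $\tilde\nu=\hat\Sigma^{-\gamma}\bar\Psi$. The procedure uses the constants of the class, and we make no claim about the computing time of Step 2.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and $\epsilon_n\to0$. For every real $\gamma$ and fixed $J\ge0$, there are constants $C_0$ and $C$ such that both error probabilities of Algorithm 1 tend to zero uniformly, against the alternatives $\|\Omega^\gamma\mu\|_\infty\ge C\tau_J$.*

With $J=0$, Theorem 2 gives the guarantee (1) whenever $\epsilon_np^{1/4}=O(1)$. The two theorems together give the following description.

**Corollary 2.** *Let $\gamma\notin\mathbb Z$, $p=n^{\kappa+o(1)}$ and $\epsilon_n=n^{-\beta+o(1)}$, with $\kappa,\beta>0$. Define*

$$\underline e=\Big[\min\Big\{\frac\kappa4-\beta,\ \frac{\kappa-1}2\Big\}\Big]_+,\qquad \bar e=\min_{J\ge0}\max\Big\{\frac{J(\kappa-1)_+}2,\ \frac\kappa4-(J+1)\beta\Big\}.$$

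*For every $\delta>0$, if $T$ and $s_0$ exceed a constant depending on $(\gamma,\eta,\kappa,\delta)$, then for large $n$*

$$n^{-1/2+\underline e-\delta}\le\rho_\gamma^*\le n^{-1/2+\bar e+\delta}.$$

*Each exponent vanishes exactly when $\kappa\le\max(1,4\beta)$. The exponents coincide unless $1<\kappa<2-8\beta$.*

Where they coincide, there are three regimes.

| Range of $\kappa$ | Separation rate, up to $n^{\pm\delta}$ |
|---|---|
| $\kappa\le\max(1,4\beta)$ | $n^{-1/2}$ |
| $\max(1,2-8\beta)\le\kappa\le2-4\beta$ | $\sqrt p/n$ |
| $\kappa\ge\max(4\beta,2-4\beta)$ | $\epsilon_np^{1/4}/\sqrt n$ |

For bounded $s_0$ and $q\le3/4$, the table covers every $\kappa$. For $q=0$ and bounded $s_0$, it gives the rate $n^{-1/2}+p^{1/4}/n$, with a transition at $p=n^2$.

## 5 Conclusion

Sparsity of a covariance matrix and of its inverse does not make whitening harmless. Under the conditions of Corollary 2, the usual max-type detection rate extends to $p\approx\max(n,\epsilon_n^{-4})$ and no further, for any test.

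Two questions remain open. For $1<\kappa<2-8\beta$, we have proved that the rate is polynomially worse than $n^{-1/2}$, but our two exponents need not agree. Also, our lower bound approaches its limiting exponent as the constants of the class increase, and we have not identified the exact exponent for each fixed $T$.

## 6 Appendix

### 6.1 Auxiliary lemmas

Both lemmas below hold under the conditions of Theorem 2. These conditions imply $\lambda+p^{-1/2}\le\epsilon_n$ for large $n$.

**Lemma 3.** *Let $V=\sqrt p\,U(X_1-X_2)$ and $\Sigma_*=\mathbb EVV^\top$. Then $x^\top V$ is sub-Gaussian with parameter $C\|x\|$, and $\|\Sigma_*-\Sigma\|_{op}\le Cp^{-1/2}$. With probability at least $1-2/p$, we have $\|\hat\Sigma-\Sigma_*\|_{op}\le C\epsilon_n$.*

*Proof.* The vector $\Sigma^{-1/2}(X_1-X_2)$ is spherical and almost surely nonzero. We may therefore write $V=\sqrt p\,\Sigma^{1/2}Z/\|\Sigma^{1/2}Z\|$ with $Z\sim N(0,I)$. Since $|x^\top V|\le\eta^{-1/2}\sqrt p\,|x^\top\Sigma^{1/2}U(Z)|$, the first claim follows.

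For a unit vector $x$,

$$x^\top(\Sigma_*-\Sigma)x=\mathbb E\{(x^\top V)^2(1-Z^\top\Sigma Z/p)\}.$$

The second factor has mean zero and variance at most $2/(\eta^2p)$. The Cauchy–Schwarz inequality gives the second claim.

By Bernstein's inequality, $\|\hat S_0-\Sigma_*\|_\infty\le C\lambda$ with probability at least $1-2/p$. On this event, $\|\hat\Sigma-\Sigma\|_\infty\le C(\lambda+p^{-1/2})$ because $\Sigma\in\mathcal S$. For $\hat\Omega=\hat\Sigma^{-1}$,

$$\|\hat\Omega-\Omega\|_\infty\le T^2\|\hat\Sigma-\Sigma\|_\infty,\qquad \|\hat\Omega-\Omega\|_{op}\le\|\hat\Omega-\Omega\|_{L_1}\le2s_0\|\hat\Omega-\Omega\|_\infty^{1-q}\le C\epsilon_n .$$

The eigenvalue bounds transfer this estimate to $\hat\Sigma-\Sigma$, and hence to $\hat\Sigma-\Sigma_*$. ∎

**Lemma 4.** *Put $\theta=\mathbb E\Psi(X)$, $\Lambda=\mathbb E\Psi(X)\Psi(X)^\top$ and $\bar\mu=\min(\|\mu\|,\sqrt p)$. Then*

*(i) $c\bar\mu\le\|\theta\|\le\|\mu\|$;*

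*(ii) $\|\Lambda\|_{op}\le C(1+\bar\mu^2)$ and $\|\Lambda\|_F\le C(\sqrt p+\bar\mu^2)$;*

*(iii) if $\|\mu\|\le\sqrt p$, then $\|\theta-c_\mu\mu\|\le Cp^{-1}(1+\|\mu\|^2)\|\mu\|$ for some scalar $c_\mu\in[c,1]$.*

*Proof.* Let $\xi=X-\mu$ and $w(x)=(1+\|x\|^2/p)^{-1/2}$. The Jacobian $\nabla\Psi=w(I-\Psi\Psi^\top/p)$ has eigenvalues in $[w^3,w]$. Since $\mathbb E\Psi(\xi)=0$,

$$\theta=\int_0^1\mathbb E\nabla\Psi(\xi+t\mu)\,\mu\,dt .$$

This gives $\|\theta\|\le\|\mu\|$. With probability at least $1/2$, we have $\|\xi\|\le2B\sqrt{p/\eta}$. On that event, $w(\xi+t\mu)\ge c$ whenever $t\|\mu\|\le\sqrt p$. Thus $\mu^\top\theta\ge c\bar\mu\|\mu\|$, which proves (i).

Write $\Psi(X)=\Psi(\xi)+D$, where $\|D\|\le2\bar\mu$. The vector $\sqrt p\,U(\xi)$ has the law of $V$, so $\mathbb E\Psi(\xi)\Psi(\xi)^\top\preceq\Sigma_*\preceq CI$. Hence $\Lambda\preceq CI+2\mathbb EDD^\top$, which proves (ii).

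For (iii), take $c_\mu=\int_0^1\mathbb Ew(\xi+t\mu)\,dt$. Bound the remaining part of the Jacobian by applying (ii) at each location $t\mu$. ∎

### 6.2 Proof of main lemmas

#### 6.2.1 Proof of Lemma 1

The adjacency matrix of the tree is $P+P^\top$, where the parent-to-child matrix satisfies $PP^\top\preceq dI$. Thus $\|M\|_{op}\le2a$. The row and column sums of $E$ give $\|E\|_{op}\le a$. Therefore $\|\Omega_E-I\|_{op}\le2a+4a^2+a\le4a$.

Write $x=(x_0,x_1,x_2)$ according to the three blocks. Then

$$x^\top\Omega_Ex=\|x_0-Mx_1\|^2+\|x_2-Ex_1\|^2+x_1^\top(I-E^\top E)x_1. \tag{5}$$

With $\Gamma=(I-E^\top E)^{-1}$ and $F=(M^\top,I,E^\top)^\top$, it follows that

$$\Omega_E^{-1}=F\Gamma F^\top+\operatorname{diag}(I,0,I). \tag{6}$$

The Neumann series gives $\|\Gamma\|_{L_1}\le(1-a^2)^{-1}\le2$. The row and column sums of $M$ are at most $2a\sqrt d$. Now (2) and (6) prove (i).

For (ii), let $t>0$ and $u=1+t$, and solve $(tI+\Omega_E)x=e_o$. The first and third blocks give $x_0=(e_o+Mx_1)/u$ and $x_2=Ex_1/u$. Substituting in the second block yields

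$$(u^2I+tM^\top M-E^\top E)x_1=M^\top e_o .$$

Let $f_j$ be the indicator of level $j$, normalized to unit length, and put $G=(u^2I+tM^\top M)^{-1}$. Since $M^\top e_o=af_1$,

$$x_2=\frac au(I-EGE^\top)^{-1}EGf_1 .$$

Multiplication by $M$ or $M^\top$ sends $f_j$ to $a(f_{j-1}+f_{j+1})$, with absent levels omitted. Hence $M^\top M$ preserves the span of $f_1,f_3,\dots,f_{2m-1}$. In this basis it is a tridiagonal matrix $A$ with off-diagonal entries $a^2$ and $0\preceq A\preceq4a^2I$. Cramer's rule gives

$$f_{2m-1}^\top Gf_1=\frac{(-ta^2)^{m-1}}{\det(u^2I+tA)} .$$

The matrix $E$ annihilates every level except the last, and $Ef_{2m-1}=\tau N^{-1/2}1_H$. We obtain the exact formula

$$R(t):=e_o^\top(tI+\Omega_E)^{-1}1_H=\frac{a(-ta^2)^{m-1}}{u\det(u^2I+tA)}\,\frac\tau{\sqrt N}\,1_H^\top(I-EGE^\top)^{-1}1_H .$$

Because $0\preceq EGE^\top\preceq a^2I$, the last quadratic form lies in $[|H|,2|H|]$. Thus $R$ has constant sign. It is $O(t^{m-1})$ at zero and $O(t^{-m-2})$ at infinity.

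For $-1<\gamma<0$, the usual integral formula for a negative power gives

$$e_o^\top\Omega_E^\gamma1_H=-\frac{\sin\pi\gamma}\pi\int_0^\infty t^\gamma R(t)\,dt. \tag{7}$$

Both sides are analytic on $-m<\operatorname{Re}\gamma<m+1$, so (7) holds throughout that strip.

On $[1,2]$ we have $u\le3$ and $u^2+4a^2t\le5t$. There,

$$|R(t)|\ge\tfrac16(a^2/5)^m\,\tau|H|N^{-1/2}.$$

Finally, $(a^2/5)^m\ge d^{-\delta m}\ge N^{-\delta}$. Restricting the integral in (7) to $[1,2]$ proves (ii). ∎

#### 6.2.2 Proof of Lemma 2

Let $\mathcal G$ be the event on which the sets $S_i$ are conditioned. Before conditioning, the number of sets containing a given leaf is binomial with parameters $K$ and $k/N$. Hence

$$\mathbb P(\mathcal G^c)\le N\{eK/(\ell N)\}^{\ell k}\le N^{1-\delta\ell}\le1/2 .$$

On $\mathcal G$, every row and column sum of $E$ is at most $\ell k/\sqrt n\le a$.

Let $P_i$ be the mixture law of the sample when $E$ is drawn from (3) and the mean is $n^{-1/2}1_{\{v_1,\dots,v_i\}}$. It suffices to prove $\mathrm{TV}(P_{i-1},P_i)\le C/\sqrt p$ for each $i$.

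*Reduction to one hidden coordinate.* Condition on all $(v_j,S_j)$ with $j\ne i$. By convexity, it suffices to bound the average of the conditional distances.

Now $v_i$ is uniform on $\mathcal V'=\mathcal V_2\setminus\{v_j:j\ne i\}$, which has at least $p/2$ elements. The set $S_i$ is independent of $v_i$. Its density with respect to the uniform law is at most $1/\varpi$, where $\varpi=\mathbb P(\mathcal G\mid S_j,\ j\ne i)$ is computed before conditioning on $\mathcal G$. Under the prior,

$$\mathbb E(1/\varpi)\le1/\mathbb P(\mathcal G)\le2. \tag{8}$$

By (5), the block $Y$ of an observation indexed by $\mathcal V_1$ is $N(0,(I-E^\top E)^{-1})$. Given $Y$, the other coordinates are independent with unit variance, and their means are $MY$ and $\mu_{\mathcal V_2}+EY$. The coordinates in $\mathcal V_0$, and the coordinates $v_j$ with $j\ne i$, therefore have the same conditional law in both experiments. This law does not involve $(v_i,S_i)$, so we may discard them.

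Put $\Gamma_-=(I-n^{-1}\sum_{j\ne i}1_{S_j}1_{S_j}^\top)^{-1}$. It has nonnegative entries and row sums at most $2$. Let $Q$ be the law of $n$ independent observations in which $Y\sim N(0,\Gamma_-)$ and the coordinates in $\mathcal V'$ are independent standard normal variables.

Suppose that $v_i=v$, $S_i=S$, and coordinate $v$ has mean $b\in\{0,n^{-1/2}\}$. Set $g=n^{-1/2}1_S$ and $\sigma=g^\top\Gamma_-g$. The likelihood ratio of one observation relative to $Q$ is

$$h_{S,b}(y,x_v)=(1-\sigma)^{1/2}\exp\{x_v(b+g^\top y)-b\,g^\top y-b^2/2\}. \tag{9}$$

*Second moment.* Take another set $S'$, with corresponding $g'$ and $\sigma'$. Put $\zeta=g^\top\Gamma_-g'\ge0$ and $\varsigma=\sigma+\sigma'+2\zeta$. Then $\sigma,\sigma'\le2k/n$ and $\varsigma\le8k/n\le1/2$.

Integrating first over $x_v$ and then over $(g+g')^\top y\sim N(0,\varsigma)$ gives

$$\mathbb E_Qh_{S,b}h_{S',b}=\Big(1+\frac{2\zeta+\sigma\sigma'}{1-\varsigma}\Big)^{1/2}\exp\Big\{b^2+\frac{b^2\varsigma}{2(1-\varsigma)}\Big\}\le\exp(2\zeta+\sigma\sigma'+2b^2).$$

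Since $k^2\le n$, the $n$th power of this quantity is at most $\exp(6+2\,1_S^\top\Gamma_-1_{S'})$.

The vector $\alpha=\Gamma_-1_S$ has entries in $[0,2]$ with sum at most $2k$. For a convex function of the sample sum, the expectation under sampling without replacement is at most that under sampling with replacement (Hoeffding, 1963, Theorem 4). For uniform $S'$, therefore,

$$\mathbb E\exp\Big(2\sum_{j\in S'}\alpha_j\Big)\le\Big(N^{-1}\sum_{j\text{ leaf}}e^{2\alpha_j}\Big)^k\le(1+e^4k/N)^k\le\exp(e^4).$$

Let $\mathcal L_{v,b}$ be the product of (9) over the sample, averaged over the conditional law of $S_i$. We have shown that $\mathbb E_Q\mathcal L_{v,b}^2\le C/\varpi^2$.

*Averaging over the hidden position.* The integral of (9) over $x_v\sim N(0,1)$ does not depend on $b$. Given all observations of $Y$, the variables $D_v=\mathcal L_{v,n^{-1/2}}-\mathcal L_{v,0}$ are thus centered and independent under $Q$. The conditional total variation distance is

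$$\frac12\mathbb E_Q\Big|\frac1{|\mathcal V'|}\sum_{v\in\mathcal V'}D_v\Big|\le\frac C{\varpi\sqrt p}.$$

Average this bound using (8), and sum over $i$. ∎

### 6.3 Proof of main results

#### 6.3.1 Proof of Proposition 1

Take Gaussian data with $\Sigma=I$ and $\mu=\lambda e_j/2$, where $j$ is uniform. The chi-square divergence of the mixture from the null is $(p^{1/4}-1)/p\to0$. This proves the lower bound.

For a nonzero $y$ of bounded norm, $y^\top(X-\mu)$ has the law of $(y^\top\Sigma y)^{1/2}rU_1$. We have $\mathbb P(r\le2B\sqrt p)\ge1/2$ and $\mathbb P(\sqrt p|U_1|\le t)\ge c\min(t,1)$. Symmetry then gives

$$|\mathbb E\operatorname{sign}(y^\top X)|\ge c\min(|y^\top\mu|,1).$$

Reject when $\max_j|n^{-1}\sum_i\operatorname{sign}(X_{ij})|>2\lambda$. By Hoeffding's inequality, both errors tend to zero against $\|\mu\|_\infty\ge C\lambda$.

For integer $\gamma$, use $\|\Omega^\gamma\mu\|_\infty\le T^{|\gamma|}\|\mu\|_\infty$. For known $\Sigma$, apply the same test to $\Omega^\gamma X_i$. ∎

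#### 6.3.2 Proof of Theorem 1

Choose the largest $m$ with $3N\le\sqrt p$. Then $N\ge\sqrt p/(3d^2)$, and $m>|\gamma|$ for large $p$. Put $s_*=8(d+2+\ell)^2$ and

$$k=\Big\lfloor\min\Big\{\frac{s_0n^{q/2}}{4\ell},\ \frac{a\sqrt n}\ell,\ \sqrt N\Big\}\Big\rfloor .$$

For large $n$ we have $k\ge1$. Use the prior (3), with $\Xi=\Omega_E^{-1}$. Lemma 2 bounds the total variation distance by $CN^{1-\delta}/\sqrt p\le Cp^{-\delta/2}$.

We next check the assumptions. Outside the tree and $H$, which together have at most $\sqrt p$ coordinates, $\Xi$ is the identity. This gives the claim about supports. It also shows that $c_E=\operatorname{tr}\Xi/p$ satisfies $|c_E-1|\le p^{-1/2}$.

The shape matrix has inverse $\Omega=c_E\Omega_E$, and $r^2$ has the law of $c_E\chi_p^2$. Assumption 1 therefore holds. Lemma 1(i) gives the $L_1$ bounds for a suitable $T_*$. Since $4a=(1-\eta)/2$, it also places the eigenvalues strictly inside $(\eta,\eta^{-1})$ for large $p$.

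A row of $\Omega$ has at most $(d+2)^2$ nonzero entries coming from the diagonal and the tree, each of size at most $2$. It has at most $\ell k$ other nonzero entries, each of size at most $2/\sqrt n$. Hence

$$\sum_j|\omega_{ij}|^q\le2(d+2)^2+2\ell kn^{-q/2}\le s_0 .$$

Lemma 1(ii), with $\tau=k/\sqrt n$, now yields

$$\|\Omega^\gamma\mu\|_\infty\ge c\,\frac{kK}n\,N^{-1/2-\delta}\ge c\,\frac kn\,p^{1/4-\delta}.$$

Substituting the value of $k$ proves (4).

For the last assertion, take $k=1$. Then $E^\top E$ is diagonal, and each row and column of $F$ has at most $d+2+\ell$ nonzero entries. Equations (2) and (6) give the stated row counts. ∎

#### 6.3.3 Proof of Corollary 1

Choose $\delta\in(0,1/4)$ with $\kappa(1/4-\delta)>1/2+\omega$, and use the prior with $k=1$.

The radial assumption of YFZ requires $\sqrt p/r$ to be sub-Gaussian. To meet it, condition each radius on $r\ge\sqrt p/2$. This changes the law of the sample by at most $ne^{-cp}$ in total variation. The new radii satisfy all their moment conditions.

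Their Assumptions 2 and 3 were checked above. Their Assumption 4 holds because $\|\mathbb EU(X-\mu)U(X-\mu)^\top\|_{op}\le\eta^{-2}/p$.

The prior average of $\mathbb E_\mu\phi_n-\mathbb E_0\phi_n$ is $o(1)$. For each $n$, choose a point in the support at which this difference does not exceed its average. ∎

#### 6.3.4 Proof of Theorem 2

*The sum-type statistic.* We have $\mathbb EW=\|\theta\|^2$. The variance formula for a U-statistic and Lemma 4 give

$$\operatorname{Var}W\le\frac4n\theta^\top\Lambda\theta+\frac4{n^2}\|\Lambda\|_F^2\le C\Big(\frac{\|\theta\|^2+\|\theta\|^4}n+\frac p{n^2}\Big).$$

Under $H_0$, it follows that $\mathbb P(W>\lambda^2\sqrt p)\le C/\log^2p$.

For a large constant $C_1$, the condition $\|\mu\|\ge C_1\lambda p^{1/4}$ implies $\|\theta\|^2\ge2\lambda^2\sqrt p$. Chebyshev's inequality then gives rejection with probability tending to one. It remains to study $\hat\nu$ when

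$$\|\mu\|\le C_1\lambda p^{1/4}. \tag{10}$$

*Bias of the max-type statistic.* Condition on the first half of the sample, and work on the event of Lemma 3. Put $\Delta=\Sigma_*-\hat\Sigma$, so that $\mathbb EG_l=\Delta$ and $\|\Delta\|_{op}\le C\epsilon_n$. The resolvents $R_z$ are uniformly bounded on $\mathcal C$, and

$$(zI-\Sigma_*)^{-1}=\sum_{j\ge0}(R_z\Delta)^jR_z .$$

Independence of the blocks and Cauchy's formula give $\|\mathbb E\tilde\nu-\Sigma_*^{-\gamma}\theta\|\le C\epsilon_n^{J+1}\|\mu\|$. Cauchy's formula and Lemma 3 also give $\|\Sigma_*^{-\gamma}-\Omega^\gamma\|_{op}\le Cp^{-1/2}$. By Lemma 4(iii) and (10),

$$\|\mathbb E\tilde\nu-c_\mu\Omega^\gamma\mu\|\le C(\lambda+\lambda\epsilon_n^{J+1}p^{1/4})\le C\tau_J. \tag{11}$$

*Variance.* Each block has size of order $\lambda^{-2}$. For fixed complex vectors $x$ and $y$, Lemmas 3 and 4 give

$$\mathbb E|x^\top(G_l-\Delta)y|^2\le C\lambda^2\|x\|^2\|y\|^2,\qquad \mathbb E|x^\top(\bar\Psi-\theta)|^2\le C\lambda^2(1+\|\mu\|^2)\|x\|^2 .$$

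Summing the first bound over coordinate vectors $y$ shows that $\mathbb E\|x^\top G_l\|^2\le C(1+p\lambda^2)\|x\|^2$.

The centered term of order $j$ in Step 3 equals

$$(R_zG_1)\cdots(R_zG_j)R_z(\bar\Psi-\theta)+\sum_{l=1}^j(R_zG_1)\cdots(R_zG_{l-1})R_z(G_l-\Delta)(R_z\Delta)^{j-l}R_z\theta .$$

Multiply on the left by a coordinate vector and apply the preceding bounds successively, using independence. After integration over $\mathcal C$, each coordinate of $\tilde\nu$ has standard deviation at most

$$s_n=C\lambda(1+\|\mu\|)(1+p\lambda^2)^{J/2}.$$

In any one group, a coordinate deviates from its mean by more than $2s_n$ with probability at most $1/4$. Its median over the groups does so with probability at most $e^{-L/8}\le p^{-2}$. With (11) and a union bound, we obtain

$$\|\hat\nu-c_\mu\Omega^\gamma\mu\|_\infty\le C\tau_J+2s_n \tag{12}$$

with unconditional probability at least $1-3/p$.

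*Conclusion.* Under $H_0$, we have $s_n\le C\tau_J$, so a large $C_0$ controls the size.

Under (10), the bound $s_n\le C\tau_J$ also holds if $J=0$, because $\lambda\le\epsilon_n$. It holds for any $J$ if $\lambda p^{1/4}\le1$. In these cases, (12) and $c_\mu\ge c$ give rejection once $\|\Omega^\gamma\mu\|_\infty$ is a large multiple of $\tau_J$.

In the remaining case, $J\ge1$ and $\lambda p^{1/4}>1$, so $\tau_J\ge\lambda p^{1/4}$. Since $\|\mu\|\ge\eta^{|\gamma|}\|\Omega^\gamma\mu\|_\infty$, a large separation constant excludes (10), and the sum-type statistic rejects. ∎

#### 6.3.5 Proof of Corollary 2

The upper bound is Theorem 2 with a minimizing $J$. For $\kappa\le1$, the lower bound is Proposition 1. For $\kappa>1$, we have $s_0n^{-(1-q)/2}=n^{-\beta+o(1)}$. The lower bound then follows from Proposition 1 and Theorem 1, the latter applied with a sufficiently small value of its parameter $\delta$.

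If $\kappa\le1$, a large $J$ gives $\bar e=0=\underline e$. If $\kappa>1$ and $\kappa\ge2-4\beta$, then $J=0$ gives $\bar e=(\kappa/4-\beta)_+=\underline e$. If $\kappa>1$ and $2-8\beta\le\kappa<2-4\beta$, then $J=1$ gives $\bar e=(\kappa-1)/2=\underline e$. In the remaining range $1<\kappa<2-8\beta$, both exponents are positive. ∎
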